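# Group Displacement in Interventionally Fair Rankings: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranker is interventionally fair if no individual's own protected attribute affects the distribution of their own rank. Because a rank also depends on everybody else, such a ranker may still move entire groups up or down in each list it outputs. We ask whether it can do so while keeping every group nearly in merit order.

The answer is governed by the share of the largest group. To move groups through a fixed small fraction of a list of length $n$, a fair ranker must displace the average individual within their own group. The required number of places is $\Theta(n)$ if the largest share exceeds one half, $\Theta(\sqrt n)$ if it equals one half, and only $\Theta(1)$ if it is smaller. Fairness is exact in all our constructions, and the bounds match up to constant factors. The threshold at one half persists for deterministic rankers. Consequently, without a majority group, an exactly calibrated audit can reject almost every list from a ranker that is fair to each individual and nearly meritocratic within each group.

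## 1 INTRODUCTION

Auditors of hiring or admission systems often see only a ranking $R$, task-relevant features $X$, and protected attributes $Z$. For this setting, Ferrara, Abrate, Vitale and Bonchi [6] propose Condor, a test of

$$H_0: Z\perp\!\!\!\perp R\mid X,$$

and present it as an observational proxy for interventional fairness [12]. Their analysis treats the individual triples $(X_i,Z_i,R_i)$ as independent draws. Ranks, however, form a permutation, and a ranker may look at the whole cohort. Hence $H_0$ can hold for each individual while each output list favours some group, with the favoured group changing between lists.

This is easy to arrange by scrambling the merit order. In this paper we ask how much scrambling is necessary: *if a ranker is fair to each individual and nearly respects merit inside each group, must it nearly respect merit across groups?* Our contributions are as follows.

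**(1) A trichotomy.** We determine the order of the least within-group displacement at which a fair ranker can move groups by $\Omega(n)$ places per person (Theorem 1).

| Largest group share | Within-group displacement per person |
|---|---|
| above $1/2$ | $\Theta(n)$ |
| exactly $1/2$ | $\Theta(\sqrt n)$ |
| below $1/2$ | $\Theta(1)$ |

**(2) A stability lemma for constant-sum couplings.** The last regime requires couplings that survive rough perturbations of their marginals and vary in a Lipschitz way with them. We construct these in Lemma 2.

**(3) Causal interpretation.** We prove that the majority threshold also holds for deterministic rankers (Theorem 2), and derive a consequence for audits (Corollary 1).

## 2 RELATED WORK

**Causal fairness and merit order.** Yang et al. [16] define counterfactually fair rankings and obtain them by sorting counterfactual scores. Merit order within groups is a standard requirement in fair ranking [15, 17]. Rosenblatt and Witter [11] show that a counterfactually fair predictor need not preserve it. We study what the two requirements imply together.

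**Randomized rankings.** Singh and Joachims [13] sample rankings from doubly stochastic matrices, and we use the same device. Gorantla et al. [7] sample rankings that meet individual constraints in expectation and group constraints in every draw. Their aim is to construct a good sampler, whereas ours is to bound how unbalanced a fair sampler can be. We know of no earlier bounds for this trade-off.

**Impartial mechanisms.** The closest formal relative is impartial rank aggregation, studied by Cembrano, Fischer and Klimm [4], where nobody's message affects their own position. They prove existence results by colouring arguments, and show that impartiality is incompatible with unanimity. Their axioms are exact, while our trichotomy concerns approximate merit order. Theorem 2 also borrows two ideas from hat guessing: summing everybody else's labels, and viewing a strategy as a labelling of the lines of $[q]^n$ (see [2]).

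**Joint mixability.** Distributions are jointly mixable if some coupling of them has a constant sum. The role of the polygon inequality in this problem is known; see Wang and Wang [14]. It explains where our threshold lies. The rates require more, because we need exact couplings for irregular finite cohorts that are consistent across all prefixes of the list.

## 3 PRELIMINARIES

We condition on $X$ and number the individuals $1,\dots,n$ by a merit order that it determines, best first. A *cohort* is a vector $z\in[q]^n$ of group labels, with $q\ge2$. Unless stated otherwise, the labels $Z_i$ are i.i.d. with positive shares $p=(p_1,\dots,p_q)$, and $p_1=p_{\max}$. The merit order itself therefore favours no group. Constants $c,C>0$ depend only on $p$, and $n$ is large.

**DEFINITION 1 (FAIR RANKER).** *A ranker assigns to each cohort $z$ a random permutation $R$, where $R_i$ is the position of individual $i$. It is **fair** if, for every $i$, the law of $R_i$ is unchanged when $z_i$ alone is changed.*

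A fair ranker satisfies $R_i\perp\!\!\!\perp Z_i\mid X$ for every $i$.

**DEFINITION 2 (DISPLACEMENTS).** *Let $\widetilde R$ give each group the same set of positions as $R$, filled in merit order. The **between-group** and **within-group displacements** are*

$$B=\sum_i|\widetilde R_i-i|,\qquad W=\sum_i|R_i-\widetilde R_i|.$$

We use three standard facts. First, let $G_a(t)$ be the number of members of group $a$ in the top $t$ of $R$, minus their number in the top $t$ by merit. The contribution of group $a$ to $B$ is

$$B_a=\sum_t|G_a(t)|\le B/2, \tag{1}$$

where the inequality follows from $\sum_aG_a(t)=0$.

Second, call $\tau\in\mathbb R^n$ a *target* if $\tau_i$ is nondecreasing in $i$ within each group. Sorting a group does not increase its $\ell_1$ distance to a target, so

$$W\le2\sum_i|R_i-\tau_i|,\qquad B\ge\sum_i|\tau_i-i|-\sum_i|R_i-\tau_i|. \tag{2}$$

A target for a coarser partition into *classes* is also a target for the groups.

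Third, by the Birkhoff–von Neumann theorem, every doubly stochastic matrix $Q$ admits a random permutation with $\mathbb P(R_i=t)=Q_{it}$. We call this *sampling from $Q$*.

## 4 THE PRICE OF GROUP DISPLACEMENT

**Intuition.** When $W$ is small, the top $t$ consists roughly of the members of each group $a$ up to a merit cutoff $c_a(t)$, and $\sum_ap_a(c_a(t)-t)\approx0$. Fairness asks the deviations $c_a(t)-t$ to have a common law. Nonzero vectors of equal norm can have weighted sum zero only if the weights are the sides of a closed polygon, that is, if $p_{\max}\le1/2$. At equality the polygon is flat and cannot absorb the $\sqrt n$ fluctuations of a cohort. Below one half it can.

**Formalization.** For $b>0$, define

$$\Pi_n(b)=\inf\{\mathbb EW:\ \text{the ranker is fair and }\mathbb EB\ge bn^2\}.$$

**THEOREM 1 (TRICHOTOMY).** *For every $p$ there is $b_0>0$ such that, for each fixed $b\in(0,b_0]$,*

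$$\Pi_n(b)=\begin{cases}\Theta(n^2)&\text{if }p_{\max}>1/2,\\ \Theta(n^{3/2})&\text{if }p_{\max}=1/2,\\ \Theta(n)&\text{if }p_{\max}<1/2.\end{cases}$$

*The implied constants depend on $p$ and $b$. The upper bounds are attained by rankers for which the law of each $R_i$ does not depend on the cohort at all.*

The rest of this section proves the theorem, with one lemma deferred to the Appendix.

### 4.1 Lower Bounds

**PROPOSITION 1.** *Every fair ranker satisfies the following.*

*(a) If $p_1>1/2$, then $\mathbb EB\le\frac{2(1-p_1)}{2p_1-1}\,\mathbb EW$.*

*(b) If $p_1=1/2$, then $\mathbb EB\le(2h+2)\,\mathbb EW+n^3/h^2$ for every $h>0$.*

*(c) For every $p$, $(\mathbb EB)^2\le n^3\,\mathbb EW/(2p_{\min})$.*

PROOF. Let $D_1$ and $D_0$ be the sums of $|R_i-i|$ over group 1 and over its complement. By (1) and sorting,

$$D_1\le B/2+W,\qquad D_0\ge B/2,\qquad D_0+D_1\ge B. \tag{3}$$

(a) Independence of $R_i$ and $Z_i$ gives $(1-p_1)\mathbb ED_1=p_1\mathbb ED_0$. Now apply (3).

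(b) Let $y_i=1$ on group 1 and $y_i=-1$ elsewhere, and let $S=\sum_iy_i$. Put

$$f(s)=\min\{(s+h+1)_+,\,2h+2\},\qquad f_\pm(s)=\tfrac12\big(f(s+1)\pm f(s-1)\big).$$

Neither $S-y_i$ nor the conditional law of $R_i$ depends on $Z_i$, so $\mathbb E[y_if(S-y_i)|R_i-i|]=0$. Moreover, $y_if(S-y_i)=y_if_+(S)-f_-(S)$. Summing over $i$ and using (3) gives

$$\mathbb E[f_-(S)(D_0+D_1)]=\mathbb E[f_+(S)(D_1-D_0)]\le(2h+2)\,\mathbb EW.$$

We have $f_-\ge0$ everywhere and $f_-=1$ on $[-h,h]$. Since $B\le n^2$ and $\mathbb P(|S|>h)\le n/h^2$, the claim follows.

(c) Put $\Delta_i=\mathbb ER_i-i$, $\delta_i=|R_i-\widetilde R_i|$ and $\omega_i=\mathbf 1[Z_i=Z_{i+1}]/p_{Z_i}$. Averaging $\omega_i$ over either one of its two labels gives 1. Also, $\widetilde R_{i+1}\ge\widetilde R_i+1$ whenever $\omega_i\ne0$. Fairness therefore yields

$$\Delta_i-\Delta_{i+1}=\mathbb E[\omega_i(R_i-R_{i+1}+1)]\le\mathbb E[\delta_i+\delta_{i+1}]/p_{\min}.$$

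As $R$ is a permutation, $\sum_i\Delta_i=0$ and $\sum_iR_i^2=\sum_ii^2$. Summation by parts gives

$$\mathbb E\sum_i(R_i-i)^2=\sum_i(n+1-2i)\Delta_i=\sum_{i<n}i(n-i)(\Delta_i-\Delta_{i+1})\le\frac{n^2\,\mathbb EW}{2p_{\min}}.$$

Conclude by (3) and Cauchy–Schwarz. □

Taking $h=\sqrt{2n/b}$ in (b), we obtain all three lower bounds of Theorem 1.

The first upper bound only requires a fair ranker with $\mathbb EB\ge cn^2$, since $W\le n^2$ always. List the groups one after another and apply a uniform cyclic shift. Every rank is then uniform. With probability tending to one, group 1 is absent from $cn$ consecutive positions, across which $G_1$ changes by $\Omega(n)$. Since $G_1$ is 1-Lipschitz, (1) gives $B=\Omega(n^2)$.

### 4.2 A Reference Kernel

The two remaining constructions use the same idealized law of ranks. Let $U$ have density $\varphi(u)\propto(1-u^2)_+^\nu$, where $\nu\ge5$ is fixed. For a list of length $m$, put $\ell(t)=\min(t,m-t)/4$.

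The path $t\mapsto t+U\ell(t)$ increases from $0$ to $m$. The time at which it reaches $x$ has density

$$K(x,t)=\frac1{\ell(t)}\,g_t\!\Big(\frac{x-t}{\ell(t)}\Big),\qquad g_t(u)=(1+u\ell'(t))\varphi(u).$$

Thus $K$ integrates to one in $t$. It also integrates to one in $x$, because $\mathbb EU=0$. It vanishes unless $|x-t|\le\ell(t)$, and

$$|x-t|\le\ell(t)\ \Longrightarrow\ 3\ell(t)\le\min(x,m-x)\le5\ell(t). \tag{4}$$

For $1<k\le5$, the function $g_t^{1/k}$ is Lipschitz, uniformly in $t$. By convexity, $(\alpha+\beta)^k\le(1-\lambda)^{1-k}\alpha^k+\lambda^{1-k}\beta^k$ for $\alpha,\beta\ge0$ and $0<\lambda<1$. Taking $\lambda=\varepsilon/5$ shows that, for all real $u,u'$ and $0<\varepsilon\le1$,

$$(1-\varepsilon)g_t(u')\le g_t(u)+C|u-u'|^k\varepsilon^{1-k}. \tag{5}$$

### 4.3 A Group of Share One Half

Merge all groups other than group 1. This gives two equally likely classes, with labels $y_i=\pm1$. We first rearrange a window of $m=2\lfloor n/4\rfloor$ consecutive individuals, renumbered $1,\dots,m$, and then make the law of every rank exact.

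**Step 1: Interleave the classes.** Let $\Lambda\ge1$ be the least number such that $|\sum y_i|\le\Lambda m^{1/10}s^{2/5}$ on every initial and final segment of the window, where $s$ is the length of the segment. The maximal Hoeffding inequality on dyadic scales gives, for $\lambda\ge1$,

$$\mathbb P(\Lambda>\lambda)\le4\sum_{j\ge0}e^{-c\lambda^22^{j/5}}\le Ce^{-c\lambda^2}.$$

Suppose $\Lambda\le\log m$. Let $m_\pm$ be the class sizes in the window, and set

$$Y_\pm(t)=\frac{m_\pm}m\,t\pm\frac{U\ell(t)}2.$$

These functions are increasing and sum to $t$. If $i$ is the $j$-th member of class $a$, define

$$Q_{it}=\big|(j-1,j]\cap(Y_a(t-1),Y_a(t)]\big|,$$

where $|\cdot|$ denotes length. The matrix $Q$ is doubly stochastic. Every permutation supported on it keeps both classes in merit order, and its top $t$ contains $Y_+(t)+O(1)$ members of class $+$. If everybody outside the window stays in place, then by (1),

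$$W=0,\qquad B\ge|U|m^2/32-o(n^2). \tag{6}$$

**Step 2: Dominate the marginals.** The entry $\mathbb E_UQ_{it}$ is the integral, over $x\in(i-1,i]$ and $s\in(t-1,t]$, of

$$\widehat K(x,s)=\frac{(2m_a/m+u'\ell'(s))\varphi(u')}{\ell(s)},\qquad u'=\frac{2(x-i+j-sm_a/m)}{\ell(s)}.$$

Consider $t\le m/2$, excluding the corner where $i,t\le\lceil m^{1/5}\rceil$. We claim that $\widehat K(x,s)>0$ implies $i\le3s$. If $i>m^{1/5}$, then $j=(\frac12+o(1))i$, while positivity requires $j-1\le s$. Otherwise $s\ge i$, because we are outside the corner.

Put $u=(x-s)/\ell(s)$. The definition of $\Lambda$ now gives, wherever $\widehat K>0$,

$$|u-u'|\le C\Lambda m^{1/10}s^{-3/5},\qquad|2m_a/m-1|\le\Lambda m^{-1/2}.$$

Let $\varepsilon=\Lambda^3m^{-1/2}$, so that $\widehat K\le(1+2\varepsilon)g_s(u')/\ell(s)$. When we apply (5) with $k=3/2$, the powers of $\Lambda$ cancel:

$$(1-3\varepsilon)\widehat K(x,s)\le K(x,s)+Cm^{2/5}s^{-19/10}\,\mathbf 1[x\le3s].$$

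The last term has total integral $O(\sqrt m)$. We bound each of the $O(m^{2/5})$ corner entries by 1, and treat $t>m/2$ by reflection.

Put $\gamma=1-3\varepsilon$ if $\Lambda\le\log m$. Otherwise put $\gamma=0$ and let $Q$ be the identity. Then $\mathbb E\gamma=1-O(m^{-1/2})$, and for every cohort,

$$\gamma\,\mathbb E_UQ\le\mathbf K+\mathbf E\quad\text{entrywise}. \tag{7}$$

Here $\mathbf K$ is the doubly stochastic matrix of cell integrals of $K$. The matrix $\mathbf E$ is nonnegative, with total mass $O(\sqrt m)$. Neither depends on the cohort.

**Step 3: Make the marginals exact.** Extend $Q$ and $\mathbf K$ by the identity outside the window, and $\mathbf E$ by zero. Averaging (7) over all $n-m+1$ windows gives $A(z)\le\overline{\mathbf K}+\overline{\mathbf E}$, where all row and column sums of $A(z)$ are equal.

Every row and column sum of $\overline{\mathbf E}$ is at most $\delta=Cn^{-1/2}$. Increase its entries until all these sums equal $\delta$, and set

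$$M=(\overline{\mathbf K}+\overline{\mathbf E})/(1+\delta).$$

The ranker picks a uniform window. With probability $\gamma/(1+\delta)$, it draws $U$ and samples from $Q$. Otherwise it samples from the doubly stochastic matrix proportional to $M-A(z)/(1+\delta)$.

Its rank probabilities equal $M$ for every cohort, so it is fair. The second branch has overall probability $O(n^{-1/2})$. By (6), $\mathbb EW=O(n^{3/2})$ and $\mathbb EB\ge cn^2$.

### 4.4 All Shares Below One Half

Merge the two smallest classes for as long as their total share stays below $1/2$. The process ends with three shares below $1/2$, or with four shares equal to $1/4$. We keep the notation $p,q$ for these classes, and use Section 4.2 with $m=n$ and $\nu=4+q/2$.

**LEMMA 1 (COUPLED CUTOFFS).** *There is $\eta>0$, depending only on $p$, with the following property. Let $P_a:[0,n]\to\mathbb R$ be Lipschitz, with $|P_a'/p_a-1|\le\eta$ almost everywhere. Then there are random sequences $c_a(0),\dots,c_a(n)$, defined jointly, such that:*

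*(i) $c_a(t)$ has the law of $t+U\ell(t)$;*

*(ii) $1/2\le c_a(t+1)-c_a(t)\le3/2$;*

*(iii) $\sum_aP_a(c_a(t))$ is deterministic for each $t$.*

**Step 1: Form balanced blocks.** Call a block of consecutive individuals *balanced* if every class $a$ has share between $(1-\eta/2)p_a$ and $(1+\eta/2)p_a$ in it. A fixed block of size $s$ is unbalanced with probability at most $Ce^{-cs}$.

Fix a partition into blocks of sizes between $L$ and $2L$. Choose $L=O(\log n)$ so that all are balanced with probability at least $1-1/n$, and call such cohorts *good*. Put $\theta_i=\min(i,n+1-i)$. A block and its members are *central* if all its members have $\theta_i\ge\sqrt n$.

In a good cohort, recursively bisect each central block as evenly as possible, as long as both halves are balanced. Let $d_i$ be the size of the final block containing $i$. Let $I_i$ be the union of the intervals $(j-1,j]$ over the members $j$ of that block.

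The bisection stops at a given block of size $s$ with probability at most $Ce^{-cs}$. Hence $\mathbb E[d_i^2;\text{good}]=O(1)$ for central $i$.

**Step 2: Fix the marginals.** For an interval $I$, write

$$K_I(t)=\frac1{|I|}\int_I\int_{t-1}^tK(x,s)\,ds\,dx.$$

Let row $i$ of $\mathbf K^\circ$ be $K_{(i-1,i]}$ if $i$ is central, and $K_{I_i}$ otherwise. This matrix is doubly stochastic and does not depend on the cohort.

Set $\varepsilon_i=d_i^2n^{1/2}\theta_i^{-3/2}$ for central $i$, and $\varepsilon_i=0$ otherwise. Then $\max_i\varepsilon_i\le4L^2n^{-1/4}=o(1)$. For central $i$ and $x,x'\in I_i$, (4) and (5) with $k=5$ give

$$(1-\varepsilon_i)K(x',s)\le K(x,s)+Cd_i^5\theta_i^{-6}\varepsilon_i^{-4}\le K(x,s)+C_1n^{-2}.$$

Define

$$M_{it}=\frac{\mathbf K^\circ_{it}+C_1n^{-2}}{1+C_1/n},\qquad w_i=\frac{1-\varepsilon_i}{1+C_1/n},\qquad N_{it}=M_{it}-w_iK_{I_i}(t).$$

Then $M$ is doubly stochastic and independent of the cohort. The remainder $N$ is nonnegative, with row sums $1-w_i\le\varepsilon_i+C_1/n$.

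**Step 3: Sample.** On a good cohort, Lemma 1 applies to

$$P_a(x)=\sum_{i:z_i=a}w_i\,|I_i\cap(0,x]|/d_i.$$

Draw its cutoffs, and set

$$Q_{it}=w_i\,\big|I_i\cap(c_{z_i}(t-1),c_{z_i}(t)]\big|/d_i+N_{it}.$$

The rows of $Q$ sum to one, and $\mathbb EQ=M$ by (i). The column sums are deterministic by (iii), so they equal their means, which are one. The ranker samples from $Q$ on good cohorts and from $M$ on all others. Its rank probabilities always equal $M$, so it is fair.

**Step 4: Bound the displacements.** On a good cohort, use the target $\tau_i=\min\{t:c_{z_i}(t)\ge i\}$. By (ii), the first term in row $i$ of $Q$ is supported within $2d_i+1$ of $\tau_i$.

For central $i$, (4) shows that both $\tau_i$ and the support of row $i$ of $\mathbf K^\circ$ lie within $C\theta_i$ of $i$. Outside that support, $N_{it}\le C_1n^{-2}$. Therefore

$$\sum_tQ_{it}|t-\tau_i|\le C(d_i+\varepsilon_i\theta_i)\le Cd_i^2\sqrt{n/\theta_i}.$$

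Each of the $O(\sqrt n)$ other individuals contributes $O(L)$. Since $\sum_i\sqrt{n/\theta_i}=O(n)$, we obtain $\mathbb E[\sum_i|R_i-\tau_i|;\text{good}]=O(n)$. The remaining cohorts add at most $n$ to $\mathbb EW$. By (2), $\mathbb EW=O(n)$.

Finally, let $t_0=\lfloor n/2\rfloor$ and $\Gamma=c_1(t_0)-t_0$, which has the law of $U\ell(t_0)$. At least $c|\Gamma|-4L$ members of class 1 have merit between $t_0$ and $t_0+\Gamma/2$. By (ii), each has $|\tau_i-i|\ge|\Gamma|/3-1$. Thus

$$B\ge c\Gamma^2-O(nL)-\sum_i|R_i-\tau_i|, \tag{8}$$

and $\mathbb EB\ge cn^2$. This completes the proof of Theorem 1. □

## 5 CAUSAL INTERPRETATION

The rankers above equalize distributions of ranks. A deterministic fair ranker gives a stronger, counterfactual guarantee in the spirit of [8]: changing one's own attribute leaves one's position exactly as it was. The threshold survives this strengthening.

We use the Pippenger–Spencer theorem [10]. For fixed $q$, a $q$-uniform hypergraph whose degrees are all $(1+o(1))D$ and whose codegrees are $o(D)$ has a proper edge colouring with $(1+o(1))D$ colours as $D\to\infty$.

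**THEOREM 2 (DETERMINISTIC RANKERS).** *Deterministic fair rankers with $\mathbb EW=o(n^2)$ and $\mathbb EB=\Omega(n^2)$ exist if and only if $p_{\max}\le1/2$. When they exist, one can have $B\ge cn^2$ with probability tending to one.*

PROOF. Necessity is Proposition 1(a). For sufficiency, choose angles $\vartheta_a$ with $\sum_ap_a(\cos\vartheta_a,\sin\vartheta_a)=0$, taking them in $\{0,\pi\}$ if the polygon is flat. Then $\max_a|\cos(H-\vartheta_a)|\ge c$ whenever $H$ is a sum of these angles.

Fix $k\ge2$ and consider the first $m=n-\lceil n/k\rceil$ individuals. For $z\in[q]^m$, put

$$\operatorname{disc}(z)=\max_{a,\,t\le m}\big|\#\{i\le t:z_i=a\}-p_at\big|,\qquad\chi(z)=\min\{1,(2-m^{-2/3}\operatorname{disc}(z))_+\}.$$

Let $z^{(i)}$ be $z$ with its $i$-th label reset to 1, and let $H=\sum_{j\le m}\vartheta_{z_j}$. Define $\beta_i$ and $\tau_i\in(0,m]$ by

$$\beta_i=\chi(z^{(i)})\cos(H-\vartheta_{z_i}),\qquad\tau_i+\beta_i\ell(\tau_i)=i.$$

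Neither depends on $z_i$. For every $z$ and every $t\in[0,m]$,

$$\#\{i:\tau_i\le t\}=t+O(m^{2/3}). \tag{9}$$

Indeed, if $\operatorname{disc}(z)>2m^{2/3}+1$, then all $\beta_i$ vanish. Otherwise, since $|\chi(z^{(i)})-\chi(z)|\le m^{-2/3}$, the count equals $\sum_ap_a\big(t+\chi(z)\cos(H-\vartheta_a)\ell(t)\big)+O(m^{2/3})$, and the cosines cancel.

Regard $\tau_i$ as a label on the line of $[q]^m$ through $z$ in direction $i$. For $j\in[k]$, the lines with labels in $((j-1)m/k,jm/k]$ form a $q$-uniform hypergraph. Its codegrees are at most one, and its degrees are $(1+o(1))m/k$ by (9). For large $n$ it can therefore be properly coloured with the integers in $((j-1)n/k,jn/k]$.

Give each individual $i\le m$ the colour of their line as their position. The other individuals fill the vacancies in merit order, and we set $\tau_i=i$ for them. This ranker is deterministic and fair, and $\sum_i|R_i-\tau_i|\le3n^2/k+2n$.

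With probability tending to one, $\operatorname{disc}(Z)\le m^{2/3}-1$. Then $\beta_i$ is constant within each group, so $\tau$ is a target. Some group has $|\beta_i|\ge c$, which gives $\sum_i|\tau_i-i|\ge cn^2$ by (4). Apply (2) and let $k\to\infty$ sufficiently slowly. □

Condor is calibrated by the conditional randomization test [3], which fixes the ranking and redraws the protected attributes. We apply that calibration with $B$ as the score.

**COROLLARY 1.** *Let $p_{\max}\le1/2$. For the fair rankers of Sections 4.3 and 4.4 and of Theorem 2, the observed $B$ exceeds any fixed number of exactly resampled scores with probability tending to one.*

PROOF. With fresh labels, each $G_a(t)$ has mean zero and variance at most $n$. By (1), a resampled score has mean at most $qn^{3/2}$. By (6), (8) and Theorem 2, the observed $B/n^{3/2}$ tends to infinity in probability. □

The test remains valid for the hypothesis that the *whole* ranking is independent of the *whole* vector of attributes. A rejection shows that the ranker uses protected attributes. It need not show that anyone's own attribute affected their own rank.

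**The role of a majority.** With a majority group, Proposition 1(a) closes this gap in expectation: small within-group and large between-group displacement together contradict $H_0$. Its proof needs only $R_i\perp\!\!\!\perp Z_i\mid X$ and $\mathbb P(Z_i=1\mid X)\ge p_1>1/2$, with the equality in the proof replaced by an inequality. It therefore also covers attributes that are correlated with merit. Refining the groups, as in an intersectional audit [9], can remove the majority and with it this guarantee.

## 6 CONCLUSIONS

Interventional fairness and approximate merit order within groups force approximate merit order across groups exactly when one group is a strict majority. Otherwise groups can be moved across a constant fraction of the list, at a within-group cost per person of order $\sqrt n$ at the threshold and of order one below it.

We have not optimized $b_0$. For deterministic rankers with $p_{\max}\le1/2$, we have shown only that the price lies between the bounds of Proposition 1 and $o(n^2)$. Its exact order remains open.

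## A APPENDIX

Throughout, $p$, $q$ and $\varphi$ are as in Section 4.4. Call $h=(h_a)_{a\le q}$ *$\eta$-admissible* if each $h_a-\mathrm{id}$ is $\eta$-Lipschitz on $[-1,1]$ and $\mathbb Eh_a(U)=0$. We write $\|\cdot\|$ for the supremum norm, so $\|h_a-\mathrm{id}\|\le2\eta$.

**LEMMA 2 (STABLE CONSTANT-SUM COUPLINGS).** *There are $\eta_0,C_0>0$, and a random vector $U^h\in[-1,1]^q$ for each $\eta_0$-admissible $h$, such that every $U^h_a$ has density $\varphi$ and*

$$\sum_ap_ah_a(U_a^h)=0\quad\text{almost surely.}$$

*Any two of these vectors can be coupled so that $\|U^h-U^{h'}\|\le C_0\|h-h'\|$ almost surely.*

PROOF. Choose unit vectors $e_a$ spanning $\mathbb R^{q-1}$ with $\sum_ap_ae_a=0$. For $q=3$, take the side directions of the triangle with side lengths $p_a$. For $q=4$, take the vertices of a regular tetrahedron. Write $v_a=\langle e_a,v\rangle$. These coordinates identify $\mathbb R^{q-1}$ with the hyperplane $\sum_ap_av_a=0$.

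Let $V$ have density $\rho(v)\propto(1-|v|^2)_+^5$. Each $V_a$ has density $\varphi$, which settles the case $h=\mathrm{id}$. We perturb this solution, taking $\eta_0$ small.

*(i) Match the marginals near their endpoints.* The $e_a$ are not all parallel. By compactness, there is $r<1$ such that each $v$ in the closed unit ball has some $|v_a|<r$. Fix $r<r'<r''<1$ and put $\psi(s)=(r-|s|)_+$. Define $T_h$ on the ball by

$$(T_hv)_a=h_a(v_a)-\psi(v_a)\,\frac{\sum_bp_bh_b(v_b)}{\sum_bp_b\psi(v_b)}.$$

These coordinates lie in the hyperplane. The map $T_h$ is affine in $h$, and $\|T_h-T_{h'}\|\le C\|h-h'\|$.

Both the supremum norm and the Lipschitz constant of $T_h-\mathrm{id}$ are $O(\eta_0)$. Extend this difference to all of $\mathbb R^{q-1}$ by composing it with the projection onto the ball. Then $T_h$ is bi-Lipschitz. By change of variables, the density $\rho_h$ of $T_hV$ satisfies $\|\rho_h-\rho\|=O(\eta_0)$.

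Let $F_a^h$ be the distribution function of $h_a(V_a)$ minus that of $(T_hV)_a$. It has four properties:

- It is supported in $[-r',r']$, because the two variables agree when $|V_a|\ge r$ and both lie in $[-r',r']$ otherwise.
- $\|(F_a^h)'\|=O(\eta_0)$, because both densities are within $O(\eta_0)$ of $\varphi$.
- $\sum_ap_a\int F_a^h=\sum_ap_a\mathbb E(T_hV)_a=0$.
- $\|F_a^h-F_a^{h'}\|\le C\|h-h'\|$, because both variables have bounded densities and move by at most $C\|h-h'\|$.

*(ii) Correct the interior.* By the third property, there is a vector $w$ with coordinates $w_a=\int F_a^h$. Fix a smooth radial probability density $\kappa$ supported in the ball of radius $r'$, and let $\bar\kappa$ be its one-dimensional marginal. The function

$$\Psi_a(s)=\int_{-\infty}^s(F_a^h-w_a\bar\kappa)$$

is supported in $[-r',r']$. Put $\Phi_a(v)=\Psi_a(v_a)\,\kappa_a(v-v_ae_a)$, where $\kappa_a$ is a fixed smooth probability density on $e_a^\perp$. Choose its support so small that $\Phi_a$ is supported in the ball of radius $r''$.

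For each $a$, choose two distinct indices $a',a''\ne a$. Let $\alpha^a$ and $\beta^a$ be the vectors whose $a$-th coordinate is 1 and whose coordinates vanish outside $\{a,a'\}$ and $\{a,a''\}$, respectively. Thus $\alpha^a_j\beta^a_j=\mathbf 1[j=a]$. Define the vector field

$$J_h=\kappa w+\sum_a(\partial_{\beta^a}\Phi_a)\,\alpha^a.$$

Taking the $j$-th marginal turns a directional derivative $\partial_\alpha$ into $\alpha_j\,d/ds$. The $j$-th marginal of $\operatorname{div}J_h$ is therefore

$$w_j\bar\kappa'+\Psi_j''=(F_j^h)'.$$

The field $J_h$ is linear in the functions $F_a^h$ and involves none of their derivatives. Its divergence involves only their first derivatives. Hence

$$\|J_h-J_{h'}\|\le C\|h-h'\|,\qquad\|\operatorname{div}J_h\|=O(\eta_0).$$

Set $\pi_h=\rho_h+\operatorname{div}J_h$. Since $\rho$ is bounded below on the ball of radius $r''$, for small $\eta_0$ we have $\pi_h\ge c$ on that ball and $\pi_h\ge\rho_h/2$ everywhere. Thus $\pi_h$ is a probability density whose $a$-th marginal is the law of $h_a(U)$. Draw $V^h$ from $\pi_h$ and put $U_a^h=h_a^{-1}(V_a^h)$. This gives the required marginals and the constant sum.

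*(iii) Couple two solutions.* We interpolate densities, as in the flow method of Dacorogna and Moser [5]. For $s\in[0,1]$, let $h^s=(1-s)h+sh'$ and

$$\pi^s=\rho_{h^s}+\operatorname{div}\big((1-s)J_h+sJ_{h'}\big).$$

This curve joins $\pi_h$ to $\pi_{h'}$ and obeys the same lower bounds. In the sense of distributions, it solves $\partial_s\pi^s+\operatorname{div}\mathcal J_s=0$, where

$$\mathcal J_s=\rho_{h^s}\cdot\big((T_{h'}-T_h)\circ T_{h^s}^{-1}\big)-(J_{h'}-J_h).$$

The lower bounds imply $|\mathcal J_s|\le C\|h-h'\|\,\pi^s$.

By the superposition principle [1, Theorem 8.2.1], a weakly continuous curve of probability measures that solves the continuity equation with bounded velocity is the family of time marginals of a random integral curve of that velocity. The endpoints of this random curve couple $V^h$ and $V^{h'}$ within distance $C\|h-h'\|$. Finally,

$$(1-\eta_0)|U_a^h-U_a^{h'}|\le|V_a^h-V_a^{h'}|+\|h-h'\|,$$

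which completes the proof. □

PROOF OF LEMMA 1. Choose $\eta\le\min\{\eta_0,1/(12C_0)\}$, and write $P_a/p_a=\mathrm{id}+f_a$, where $f_a$ is $\eta$-Lipschitz. For integers $0<t<n$, define

$$h^t_a(u)=u+\frac{f_a(t+u\ell(t))-\mathbb Ef_a(t+U\ell(t))}{\ell(t)}.$$

These functions are $\eta$-admissible. The numerator has absolute value at most $2\eta\ell(t)$. When $t$ increases by one, it changes by at most $5\eta/2$, while $\ell$ changes by at most $1/4$. Therefore $\|h^{t+1}-h^t\|\le3\eta/\ell(t)$.

Join the successive couplings of Lemma 2 into a Markov chain $U(t)=U^{h^t}$. Put $c_a(t)=t+\ell(t)U_a(t)$, with $c_a(0)=0$ and $c_a(n)=n$. Property (i) is immediate. Property (iii) holds because

$$\sum_a\big(P_a(c_a(t))-\mathbb EP_a(c_a(t))\big)=\ell(t)\sum_ap_ah_a^t(U_a(t))=0.$$

For (ii), every increment differs from 1 by at most $1/4+3C_0\eta\le1/2$. □

## REFERENCES

[1] L. Ambrosio, N. Gigli, and G. Savaré. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (2nd ed.). Birkhäuser.

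[2] J. Buhler, S. Butler, R. Graham, and E. Tressler. 2010. Hypercube orientations with only two in-degrees. arXiv:1007.2311.

[3] E. Candès, Y. Fan, L. Janson, and J. Lv. 2018. Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

[4] J. Cembrano, F. Fischer, and M. Klimm. 2023. Impartial Rank Aggregation. arXiv:2310.13141.

[5] B. Dacorogna and J. Moser. 1990. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C* 7, 1–26.

[6] A. Ferrara, C. Abrate, F. Vitale, and F. Bonchi. Auditing for Demographic Bias in Opaque Rankings. Manuscript in PVLDB format.

[7] S. Gorantla, A. Mehrotra, A. Deshpande, and A. Louis. 2023. Sampling Individually-Fair Rankings that are Always Group Fair. arXiv:2306.11964.

[8] M. Kusner, J. Loftus, C. Russell, and R. Silva. 2017. Counterfactual Fairness. In *NeurIPS*.

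[9] E. Pastor and F. Bonchi. 2024. Intersectional fair ranking via subgroup divergence. *Data Min. Knowl. Discov.* 38, 2186–2222.

[10] N. Pippenger and J. Spencer. 1989. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory A* 51, 24–42.

[11] L. Rosenblatt and R. T. Witter. 2022. Counterfactual Fairness Is Basically Demographic Parity. arXiv:2208.03843.

[12] B. Salimi, L. Rodriguez, B. Howe, and D. Suciu. 2019. Interventional Fairness: Causal Database Repair for Algorithmic Fairness. In *SIGMOD*, 793–810.

[13] A. Singh and T. Joachims. 2018. Fairness of Exposure in Rankings. In *KDD*, 2219–2228.

[14] B. Wang and R. Wang. 2016. Joint Mixability. *Math. Oper. Res.* 41, 808–826.

[15] K. Yang, V. Gkatzelis, and J. Stoyanovich. 2019. Balanced Ranking with Diversity Constraints. In *IJCAI*, 6035–6042.

[16] K. Yang, J. Loftus, and J. Stoyanovich. 2020. Causal intersectionality for fair ranking. arXiv:2006.08688.

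[17] M. Zehlike, F. Bonchi, C. Castillo, S. Hajian, M. Megahed, and R. Baeza-Yates. 2017. FA\*IR: A Fair Top-k Ranking Algorithm. In *CIKM*, 1569–1578.
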